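\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\CM}{\mathcal{C}_M}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Quadratic Settling Time for an HIV Model with Large Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how long the delayed HIV model of Rocha, Silva and Torres can
take to reach its CTL equilibrium when the incubation delay $\tau$ is large.
The other parameters are fixed, and arbitrary apart from the requirement that
this equilibrium be positive. Positive constant initial functions settle
within a fixed small distance of it in time $O(\tau\ln\tau)$. A primary
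infection needs time $K\tau^2+\Theta(\tau\ln\tau)$, with an explicit
constant $K$. Up to the coefficient of $\tau\ln\tau$, this is the worst case
among uniformly bounded nonnegative initial functions that are uniformly
positive at time zero. We also identify the transient of a primary infection.
The CTL population falls to $\exp(-\Theta(\tau^2))$ before it recovers. If
the CTL reproduction number exceeds $2$, the solution then follows an explicit
square wave through all three equilibria.
\end{abstract}

\noindent\textbf{MOS subject classification:} 34K25; 34K26; 92D30.

% ----------------------

\section{Introduction}

Models of human immunodeficiency virus (HIV) infection at cell level are
usually analyzed by deciding which of their equilibria are stable. Such an
analysis does not say when the stable equilibrium is reached. We study this
question for the model of Rocha, Silva and Torres \cite{RST}, a delayed version
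of the one in \cite{CRS}. Its variables are the uninfected $CD4^+$ T cells $x$,
the infected cells $y$, and the cytotoxic T lymphocytes (CTL) $z$:
\begin{equation}
\label{model}
\begin{cases}
\dot x(t)=\lambda-dx(t)-\beta x(t)y(t),\\
\dot y(t)=\beta x(t-\tau)y(t-\tau)-ay(t)-py(t)z(t),\\
\dot z(t)=cx(t)y(t)z(t)-hz(t).
\end{cases}
\end{equation}
All parameters are positive, and $\tau$ is the incubation period.

In \cite{RST}, the local stability of the infection-free equilibrium $E_0$ and
of the CTL-free equilibrium $E_1$ is shown not to depend on $\tau$. Stability
of the CTL equilibrium $E_2$ is proved for $\tau=0$ and left open for general
$\tau$. Simulations with constant initial functions show slower convergence to
$E_2$ for $\tau=10$ than for $\tau=1$. A variant with free virus is treated in
\cite{AHT}, and its discretization in \cite{VT}. For models where CTL
proliferation does not involve $x$, there are local and global stability
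theorems valid for every delay: see, e.g., \cite{RSTM,SWW}. We know of no
earlier estimate of the time of convergence for \eqref{model}.

Long transients are better known in other delay equations. An equation with
large delay can be viewed as a spatially extended system, in which the position
inside a delay interval plays the role of space \cite{AGLM,GP,YG}. Fronts in this
picture have been observed and analyzed for bistable feedback \cite{GMZY}, and
metastable square waves have been studied for scalar equations
\cite{GMP}. The picture suggests the time scale $\tau^2$, since a front needs
order $\tau$ delay intervals to cross a length $\tau$. System \eqref{model},
however, is not monotone, and the invading infection can leave either $E_1$ or
$E_2$ behind it. As we shall see, front speeds alone do not always give the
right constant.

Here we prove matching lower and upper bounds for large $\tau$, assuming that
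$E_2$ is positive. A primary infection comes in pulses, one in each delay
interval, which widen until they merge (Sections~\ref{sec:model} and
\ref{sec:spread}). We control the solution inside the pulses by integrating
Lyapunov identities over them (Section~\ref{sec:attr}). These identities build
on the logarithmic functionals of Korobeinikov and McCluskey \cite{Kor,McC}.
The main result (Section~\ref{sec:main}) is that a primary infection settles at
$E_2$ at time
\[
K\tau^2+\Theta(\tau\ln\tau),\qquad
K=\frac{1}{v_+-v_-}\times
\begin{cases}
\dfrac{\rho}{2(\rho-1)}&\text{if }1<\rho<2,\\[3mm]
1&\text{if }\rho\ge2.
\end{cases}
\]
Here $\rho$ is the CTL reproduction number, and $v_-<v_+$ are the roots of
$(\beta\lambda/d)\,w\,e^{1-aw}=1$. An upper bound of the same form holds for all
nonnegative initial functions with a fixed upper bound and a fixed positive
lower bound at $t=0$. So the stability results of \cite{RST} can be
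supplemented by a uniform bound on the convergence time, and $K\tau^2$ is its best
possible leading term. We evaluate the constants for the parameters of
\cite{RST} in Section~\ref{sec:num}, and close with open questions in
Section~\ref{sec:conc}.

% ----------------------

\section{Model with large time delay $\tau$}
\label{sec:model}

Put
\[
R_0=\frac{\beta\lambda}{ad},\qquad \rho=\frac{c(\beta\lambda-ad)}{\beta^2h}.
\]
\emph{We assume throughout that $\rho>1$.} This is the condition
$\beta(\lambda c-\beta h)-acd>0$ of \cite{RST}, and it implies $R_0>1$. The
equilibria $E_i=(x_i,y_i,z_i)$ are
\[
E_0=\Bigl(\frac\lambda d,0,0\Bigr),\quad
E_1=\Bigl(\frac a\beta,\frac\lambda a-\frac d\beta,0\Bigr),\quad
E_2=\Bigl(\frac{\lambda c-\beta h}{cd},\frac{h}{cx_2},\frac{\beta x_2-a}{p}\Bigr).
\]
We write $\bx=(x,y,z)$, $f=xy$ and $f_1=x_1y_1$, so that $\beta x_0=aR_0$ and
$cf_1=h\rho$. A subscript $\tau$ means evaluation at $t-\tau$.

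Fix $M\ge\max\{x_0,1/x_0\}$. Let $\CM$ be the set of continuous initial
functions $\varphi:[-\tau,0]\to[0,M]^3$ with $\varphi_i(0)\ge1/M$ for
$i=1,2,3$. We call $\varphi\in\CM$ a \emph{primary infection} if
\[
\varphi_1\le x_0\ \text{ on }[-\tau,0],\qquad \varphi_2=0\ \text{ on }[-\tau,-1].
\]
An example is $\varphi(t)=(x_0,\max\{1+t,0\},1)$. The \emph{settling time} is
\[
T_\varepsilon(\varphi)=\inf\{T\ge0:\ |\bx(t)-E_2|\le\varepsilon
\text{ for all }t\ge T\}.
\]
The letters $C$ (large) and $\gamma$ (small) denote positive constants that may
change from line to line. These constants, and those implied by $O(\cdot)$,
depend only on $M$ and on $\lambda,d,\beta,a,p,c,h$. We always take
$\varphi\in\CM$ and $\tau\ge\tau_0$, where $\tau_0$ is a large constant of the
same kind.

The function
\[
\Lambda(w)=1+\ln(aR_0w)-aw,\qquad w>0,
\]
is strictly concave, tends to $-\infty$ at both ends, and has maximum
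$\Lambda(1/a)=\ln R_0>0$. Let $v_-<1/a<v_+$ be its zeros, and define
\[
v=v_+-v_-,\qquad P=\frac{\tau^2}{v},\qquad
S_n=[n(\tau+v_-),\,n(\tau+v_+)],\qquad S=\bigcup_{n\ge0}S_n .
\]
The interval $S_n$ will carry the $n$th pulse. Its length is $nv$, and the gap
between $S_{n-1}$ and $S_n$ has length
\[
\ell_n=\max\{\tau+v_+-nv,\,0\}.
\]
Hence there are $O(\tau)$ gaps, and $S\supset[P+C\tau,\infty)$. For
$t\le P+C\tau$, the number of pulses that meet $[0,t]$ is $t/\tau+O(1)$.
Summing their lengths, we obtain, for all $t\ge0$,
\begin{equation}
\label{measure}
\rho\,|S\cap[0,t]|-t=P\,\Gamma(t/P)+O(\tau),\qquad
\Gamma(\theta):=\rho\int_0^\theta\min\{s,1\}\dd s-\theta .
\end{equation}
The function $\Gamma$ is convex, with $\Gamma(0)=0$, $\Gamma'(0)=-1$, and
$\Gamma'=\rho-1$ on $[1,\infty)$. Its only positive zero is
\[
\theta_c=\frac{\rho}{2(\rho-1)}\quad\text{if }\rho\le2,\qquad
\theta_c=\frac2\rho\quad\text{if }\rho\ge2 .
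\]
Finally, we put $K=\max\{1,\theta_c\}/v$ and $H=2K\tau^2$.

\begin{lemma}
\label{lem:bounds}
The solution exists and is positive for $t\ge0$, and there it satisfies
\[
1/C\le x\le M,\qquad y\le C,\qquad z\le C,\qquad \dot y\ge-Cy .
\]
\end{lemma}

\begin{proof}
Positivity follows by the method of steps, and $x\le M$ because $M\ge x_0$.
Thus $N=y+pz/(cM)$ satisfies $\dot N\le\beta f_\tau-\gamma N$, with
$\gamma=\min\{a,d,h\}$. This bounds $N$ on $[0,\tau]$, where $f_\tau\le M^2$.
For $t\ge\tau$ we have
$\frac{\dd}{\dd t}(N+x_\tau)\le\lambda-\gamma(N+x_\tau)$. So $y$ and $z$ are
bounded, and the solution is global. The other two bounds now follow from
\eqref{model}.
\end{proof}

The next lemma replaces the missing comparison principle. It says that the
nonlinear losses are small wherever $y$ is small. The same idea is used for the
nonlocal Fisher--KPP equation in \cite{HR}.

\begin{lemma}
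\label{lem:small}
There is a constant $A\ge1$ such that, for $0<\eta\le1/2$ and
$t\ge A\ln(1/\eta)$,
\[
\beta f(t)\ge aR_0(1-\eta)\min\{y(t),\eta^A\},\qquad\text{and}\qquad
pz(t)\le\eta\ \text{ if }y(t)\le\eta^A .
\]
In particular, for $t\ge\tau+A\ln(1/\eta)$,
\begin{equation}
\label{compare}
\dot y\ge aR_0(1-\eta)\min\{y_\tau,\eta^A\}-(a+\eta)y
\qquad\text{whenever }y\le\eta^A .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $t\ge L:=A_1\ln(1/\eta)$ and $y(t)\le\eta^{A_2}$. Since
$\dot y\ge-Cy$, we have $y\le\eta^{A_2-CA_1}$ on $[t-L,t]$. Moreover,
\begin{equation}
\label{relax0}
\frac{\dd}{\dd t}(x_0-x)\le-d(x_0-x)+Cy,\qquad \dot z\le-hz+Cy .
\end{equation}
Therefore $x_0-x(t)$ and $z(t)$ are both at most
$C(\eta^{A_1\min\{d,h\}}+\eta^{A_2-CA_1})$. As $\eta\le1/2$, we can choose
$A_1$ and then $A_2$, independently of $\eta$, so that $x(t)\ge(1-\eta)x_0$ and
$pz(t)\le\eta$. If instead $y(t)>\eta^{A_2}$, then
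$\beta f(t)\ge\eta^{A_2}/C\ge aR_0\eta^A$, provided
$A\ge\max\{1,A_1,A_2\}$ is large enough.
\end{proof}

% ----------------------

\section{Spreading of the infection}
\label{sec:spread}

The two edges of a pulse are pulled fronts in the sense of \cite{vS}, and
$\Lambda$ is the comoving growth rate of \cite{GP}. We locate the edges up to
$O(\ln\tau)$.

\subsection{Upper bound for a primary infection}

Let $\kappa_+=a-1/v_+$ and $\kappa_-=1/v_--a$, both positive. Put
$\kappa=\min\{\kappa_-,\kappa_+\}$ and $\omega=\min\{v,1/(2\kappa_+)\}$. We
shorten the pulses slightly:
\[
J_n=[n(\tau+v_-),\,n(\tau+v_+)-\omega\ln(n+1)],\qquad J=\bigcup_{n\ge0}J_n\subset S .
\]

\begin{lemma}
\label{lem:upper}
For a primary infection, $y(t)\le Ce^{-\kappa\dist(t,J)}$ for all $t\ge0$
outside $J$.
\end{lemma}

\begin{proof}
Let $G_n(s)=(aR_0s)^ne^{-as}/n!$ for $s\ge0$, and $G_n(s)=0$ for $s<0$. The
function
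\[
\bar y(t)=Me^a\sum_{n\ge0}G_n(t+1-n\tau)
\]
dominates $\varphi_2$ on $[-\tau,0]$ and solves
$\dot{\bar y}=aR_0\bar y_\tau-a\bar y$ for almost every $t>0$. Since $x\le x_0$
at all times, $\dot y\le aR_0y_\tau-ay$. The method of steps gives
$y\le\bar y$.

From $n!\ge\sqrt{n+1}\,(n/e)^n$ we get $G_n(s)\le(n+1)^{-1/2}e^{n\Lambda(s/n)}$
for $n\ge1$ and $s>0$. Bounding $\Lambda$ by its tangent lines at $v_\pm$
gives
\[
G_n(s)\le(n+1)^{-1/2}\min\bigl\{e^{\kappa_-(s-nv_-)},\,e^{-\kappa_+(s-nv_+)}\bigr\},
\]
which also holds for $n=0$ and for $s\le0$. Since $\kappa_+\omega\le1/2$, it
follows that $G_n(t+1-n\tau)\le Ce^{-\kappa\dist(t,J_n)}$ for $t\notin J_n$.
Each endpoint of $J_n$ increases by at least $\tau$ when $n$ increases by one.
The sum over $n$ is therefore bounded by two geometric series, which gives the
result.
\end{proof}

\subsection{Lower bound for any initial function in $\CM$}

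We use solutions of a linear equation that vanish on a moving boundary, as is
done for the Fisher--KPP equation in \cite{HNRR}. In our case they are explicit.

\begin{lemma}
\label{lem:lower}
Let $L=A\ln\tau+2v_+$. Then $y\ge\tau^{-C}$ on $(S+L)\cap[0,H]$. Moreover,
$x(t)<x_0$ for all $t\ge2\tau$.
\end{lemma}

\begin{proof}
Take $\eta=1/\tau$ in Lemma~\ref{lem:small}. Put $L_0=A\ln\tau$ and
$\alpha=\min\{y(L_0),\eta^A\}$. Lemma~\ref{lem:bounds} gives
$\alpha\ge\tau^{-C}$. After time $L_0$ we have $\dot y\ge-(a+\eta)y$ whenever
$y\le\eta^A$, and so
\begin{equation}
\label{base}
y(L_0+s)\ge\alpha e^{-(a+\eta)s},\qquad s\ge0 .
\end{equation}

Fix $w\in[v_-,v_+]$ and let $\zeta=e^{aw-1}/w$. Then $\zeta\le aR_0$, because
$\Lambda(w)\ge0$. Let $\sigma=1$ if $aw\ge1$, and $\sigma=-1$ otherwise. For
$n\ge0$ and $s\ge0$, define
\[
k_n(s)=\frac{(\zeta s)^ne^{-as}}{n!},\qquad
q_n(s)=\sigma\bigl(k_{n+1}(s)-\zeta wk_n(s)\bigr)
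=\sigma\zeta\,\frac{s-(n+1)w}{n+1}\,k_n(s).
\]
For $n\ge1$ we have $q_n(0)=0$ and $q_n'+aq_n=\zeta q_{n-1}$. The inequalities
$n!\ge(n/e)^n$ and $r\le e^{r-1}$ give $k_n(s)\le e^{(1/w-a)(s-nw)}$. Hence both
$k_{n+1}(s)$ and $\zeta wk_n(s)$ are at most $e^{(1/w-a)(s-(n+1)w)}$. This
exponent is nonpositive wherever $q_n(s)>0$. Thus $q_n\le1$.

We claim that
\begin{equation}
\label{sub}
y(L_0+n\tau+s)\ge r_n(s):=\alpha\tau^{-3}(1-\eta)^ne^{-\eta s}q_n(s),
\qquad 0\le s\le\tau^2 .
\end{equation}
For $n=0$ this follows from \eqref{base}, since $\zeta|s-w|\le\tau^3$. Let
$n\ge1$ and assume \eqref{sub} for $n-1$. We have $r_n(0)=0$,
$\max\{r_{n-1},r_n\}\le\eta^A$, and
\[
r_n'=\zeta(1-\eta)r_{n-1}-(a+\eta)r_n .
\]
By \eqref{compare}, the difference $y(L_0+n\tau+s)-r_n(s)$ has positive
derivative wherever it is negative. It is positive at $s=0$, so \eqref{sub}
holds for $n$.

Now let $n\le H/\tau=O(\tau)$ and $s_n=(n+1+\sigma/2)w$. Since
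$nw\le s_n\le(n+2)w$, Stirling's formula gives
\[
q_n(s_n)=\frac{\zeta w\,k_n(s_n)}{2(n+1)}
\ge\frac{\zeta we^{-2aw}}{2(n+1)}\,\frac{(n/e)^n}{n!}\ge\gamma(n+1)^{-3/2}.
\]
Also $s_n\le\tau^2$ and $(1-\eta)^ne^{-\eta s_n}\ge\gamma$. So
$y(L_0+n\tau+s_n)\ge\tau^{-C}$. The time $L+n(\tau+w)$ comes at most $2v_+$
later, and therefore $y(L+n(\tau+w))\ge\tau^{-C}$. All constants are uniform in
$w$, which proves the first assertion.

Once $x<x_0$, this remains true. If $x\ge x_0$ on all of $[0,2\tau]$, then,
because $S_1+L\subset[\tau,2\tau]$,
\[
x(2\tau)-x_0\le x(\tau)-x_0-\beta\int_\tau^{2\tau}f\dd t\le Me^{-d\tau}-\tau^{-C}<0 .
\]
This contradiction proves the second assertion.
\end{proof}

\begin{lemma}
\label{lem:persist}
There are constants $\delta,\nu>0$ with the following property. If
$t_1\ge2\tau$ and $y\ge\alpha>0$ on $[t_1-\tau,t_1]$, then
\[
y(t)\ge r(t):=\min\{\delta,\alpha e^{\nu(t-t_1)/\tau}\}\qquad\text{for }t\ge t_1 .
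\]
\end{lemma}

\begin{proof}
Since $R_0>1$, we can fix small $\eta,\nu>0$ with
$(\nu+a+\eta)e^\nu\le aR_0(1-\eta)$. Let $\delta=\eta^A$. Then $r\le y$ on
$[t_1-\tau,t_1]$, and $\dot r\le aR_0(1-\eta)r_\tau-(a+\eta)r$ almost
everywhere. The result follows from \eqref{compare} by the method of steps.
\end{proof}

% ----------------------

\section{Attraction by the infected equilibria}
\label{sec:attr}

We call $\Omega\subset[0,H]$ \emph{regular} if it is a union of $O(\tau)$
intervals and $|\Omega\,\triangle\,(\Omega+\tau)|=O(\tau)$. Every subinterval
of $[0,H]$ is regular. So are the parts of $S$, $J$, $S+L$ and $S+L+\tau$ in
$[0,H]$: in each case, shifting the $n$th interval by $\tau$ gives the next one,
up to $O(1)$ at its endpoints. The union, intersection and difference of two
regular sets are regular. For regular $\Omega$ and functions $W$ and $G$ of
time,
\begin{equation}
\label{parts}
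\Bigl|\int_\Omega\dot W\dd t\Bigr|\le C\tau\sup_\Omega|W|,\qquad
\Bigl|\int_\Omega(G-G_\tau)\dd t\Bigr|\le C\tau\sup_{\Omega\cup(\Omega-\tau)}|G| .
\end{equation}
For a regular set $\Omega\subset S$, put
\[
\Omega'=\Omega\cap(S+L)\cap(S+L+\tau)\cap[2\tau,H].
\]
This removes $[0,2\tau)$ and a length $O(\ln\tau)$ from each pulse. The set
$\Omega'$ is regular, and by Lemma~\ref{lem:lower},
\begin{equation}
\label{core}
|\Omega\setminus\Omega'|=O(\tau\ln\tau),\qquad
|\ln f|\le C\ln\tau\ \text{ on }\Omega'\cup(\Omega'-\tau).
\end{equation}

We next derive an identity that serves for both $E_1$ and $E_2$. Fix
$i\in\{1,2\}$ and set
\[
X=\frac x{x_i},\quad Y=\frac y{y_i},\quad F=XY,\quad m=\beta x_i=a+pz_i,\quad
b=\beta y_i,\quad \psi(X)=1+\frac db(1-X).
\]
Then
\[
\dot X=b(\psi(X)-F),\qquad \dot Y=mF_\tau-(a+pz)Y .
\]
We work at times $t\ge2\tau$, where $\psi(X)=(\lambda-dx)/(bx_i)>0$. Let
$g(r)=r-1-\ln r$ and
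\[
W_i=\frac{g(F)}X-\int_1^X\frac{\ln\psi(\xi)}{\xi^2}\dd\xi+\frac ab\,g(X).
\]
The middle term, with its sign, lies between $0$ and $C(X-1)^2$. Indeed,
$\ln\psi$ is decreasing, vanishes at $1$, and is integrable on $(0,x_0/x_i)$.
Direct computation gives
\begin{align*}
\frac{\dd}{\dd t}\frac{g(F)}X&=\frac{\dot X\ln F}{X^2}
+(F-1)\Bigl(\frac{mF_\tau}F-\frac{a+pz}X\Bigr),\\
g(F)-g(F_\tau)&=(F-1)\Bigl(1-\frac{F_\tau}F\Bigr)-g\Bigl(\frac{F_\tau}F\Bigr),\\
\frac ab\,\frac{\dd}{\dd t}g(X)&=a(F-1)\Bigl(\frac1X-1\Bigr)-\frac{ad}b\,\frac{(X-1)^2}X .
\end{align*}
Combining these equalities, we obtain
\begin{equation}
\label{entropy}
\dot W_i+m\bigl(g(F)-g(F_\tau)\bigr)=-D-p(F-1)\Bigl(\frac zX-z_i\Bigr),
\end{equation}
where
\[
D=m\,g\Bigl(\frac{F_\tau}F\Bigr)+\frac{ad}b\,\frac{(X-1)^2}X
+\frac b{X^2}\bigl(F-\psi(X)\bigr)\bigl(\ln F-\ln\psi(X)\bigr).
\]
We have $g(r)\ge(r-1)^2/(2\max\{1,r\}^2)$. By Lemma~\ref{lem:bounds}, the three
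terms of $D$ are therefore at least $\gamma(F_\tau-F)^2$, $\gamma(X-1)^2$ and
$\gamma(F-\psi(X))^2$. Hence
\begin{equation}
\label{diss}
D\ge\gamma\bigl[(X-1)^2+(Y-1)^2+(F-1)^2+(F_\tau-1)^2\bigr].
\end{equation}
No lower bound on $y$ or $z$ is used here.

\subsection{The equilibrium $E_1$}

\begin{lemma}
\label{lem:E1}
Let $\Omega$ be regular.
\begin{itemize}
\item[(i)] One has $\int_\Omega(f-f_1)\dd t\le C\tau$.
\item[(ii)] If $\Omega\subset S$ and $\int_\Omega z\dd t=O(\tau)$, then both
$\int_\Omega|\bx-E_1|^2\dd t$ and $\int_\Omega(f-f_1)\dd t$ are
$O(\tau\ln\tau)$.
\item[(iii)] For a primary infection, $\int_I(f-f_1)\dd t\le C$ for every
bounded interval $I\subset[0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
From \eqref{model} and the relations $\beta x_1=a$, $R_0d=\lambda/x_1$ and
$\beta f_1=\lambda-dx_1$, we get
\begin{equation}
\label{balance}
\frac{\dd}{\dd t}\bigl(R_0x+y-x_1\ln x\bigr)
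=\beta(f_\tau-f_1)-R_0\beta(f-f_1)-\frac{\lambda(x-x_1)^2}{xx_1}-pyz
\end{equation}
for $t>0$. The function being differentiated is bounded. So \eqref{parts} gives
\begin{equation}
\label{balance2}
(R_0-1)\beta\int_\Omega(f-f_1)\dd t
=-\int_\Omega\Bigl(\frac{\lambda(x-x_1)^2}{xx_1}+pyz\Bigr)\dd t+O(\tau).
\end{equation}

(i) This is immediate from \eqref{balance2}.

(ii) Since $z_1=0$ and $z^2\le Cz$, relations \eqref{entropy} and \eqref{diss}
with $i=1$ give
\[
\gamma|\bx-E_1|^2\le-\dot W_1-m\bigl(g(F)-g(F_\tau)\bigr)+Cz .
\]
Integrating over $\Omega'$ and using \eqref{parts} and \eqref{core}, we obtain
the first estimate. The second then follows from \eqref{balance2}.

(iii) Fix $T>0$ and let $B$ be the supremum of $\int_I(f-f_1)\dd t$ over
intervals $I\subset[-\tau,T]$. Then $0\le B<\infty$. The part of $I$ in
$[-\tau,0]$ contributes at most $M^2$. By \eqref{balance}, the part in $[0,T]$
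contributes at most $(B+C)/R_0$. Thus $B\le M^2+(B+C)/R_0$, which bounds $B$
independently of $T$ and $\tau$.
\end{proof}

As a consequence, a small CTL population grows at the average rate that
\eqref{measure} predicts, or faster.

\begin{lemma}
\label{lem:CTL}
Suppose that $0\le t\le H$ and $z(t)<1/\tau$. Let $t'$ be the last time before
$t$ at which $z=1/\tau$. Then
\[
\ln z(t)\ge hP\bigl[\Gamma(t/P)-\Gamma(t'/P)\bigr]-C\tau\ln\tau .
\]
\end{lemma}

\begin{proof}
The time $t'$ exists because $z(0)\ge1/M>1/\tau$. The set
$\Omega=S\cap[t',t]$ is regular, and $\int_\Omega z\dd t\le H/\tau=O(\tau)$. By
Lemma~\ref{lem:E1}(ii),
\[
\ln z(t)+\ln\tau=\int_{t'}^t(cf-h)\dd s\ge h\rho|\Omega|-h(t-t')-C\tau\ln\tau .
\]
It remains to apply \eqref{measure}.
\end{proof}

\subsection{The CTL equilibrium $E_2$}

Let now $i=2$ and $Z=z/z_2$, so that $\dot Z=hZ(F-1)$. Define
\[
Q(X)=\int_1^Xe^{h(X-\xi)/b}\Bigl(1-\frac1\xi\Bigr)\dd\xi .
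\]
Then $0\le Q(X)\le C(X-1)^2$, and
\[
Q'(X)=\frac hb\,Q(X)+1-\frac1X=\int_1^X\frac{e^{h(X-\xi)/b}}{\xi^2}\dd\xi
\]
has the sign of $X-1$. Therefore
\begin{equation}
\label{ZQ}
\frac{\dd}{\dd t}\Bigl(\frac{g(Z)}h+\frac{ZQ(X)}b\Bigr)
=(F-1)\Bigl(\frac ZX-1\Bigr)-\frac db\,Z(X-1)Q'(X)
\le(F-1)\Bigl(\frac ZX-1\Bigr).
\end{equation}
After multiplication by $pz_2$, the right-hand side cancels the last term of
\eqref{entropy}. Also, by \eqref{diss} and the boundedness of $Z$,
\begin{equation}
\label{cross}
\begin{split}
\frac{\dd}{\dd t}\bigl[(Y-1)(Z-1)\bigr]
&=m(Z-1)(F_\tau-Y)-pz_2Y(Z-1)^2+hZ(F-1)(Y-1)\\
&\le-pz_2(Z-1)^2+C|Z-1|\sqrt D+CD\\
&\le-\tfrac12pz_2(Z-1)^2+CD .
\end{split}
\end{equation}
For a small constant $\nu_1>0$, put
\[
W=W_2+pz_2\Bigl(\frac{g(Z)}h+\frac{ZQ(X)}b\Bigr)+\nu_1(Y-1)(Z-1).
\]
The sum $\Sigma=g(X)+g(F)+g(Z)$ satisfies $\Sigma\ge\gamma|\bx-E_2|^2$. If
$\nu_1$ is small enough, then \eqref{entropy}, \eqref{diss}, \eqref{ZQ} and
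\eqref{cross} give, for $t\ge2\tau$,
\begin{equation}
\label{W}
\gamma\Sigma\le W\le C\Sigma,\qquad
\dot W+m\bigl(g(F)-g(F_\tau)\bigr)\le-\gamma|\bx-E_2|^2 .
\end{equation}

\begin{lemma}
\label{lem:E2}
\begin{itemize}
\item[(i)] If $\Omega\subset S$ is regular and
$\int_\Omega(cf-h)\dd t\le C\tau\ln\tau$, then
$\int_\Omega|\bx-E_2|^2\dd t=O(\tau\ln\tau)$.
\item[(ii)] Let $\delta'>0$ be fixed. If $t_0\ge2\tau$, $y\ge\delta'$ on
$[t_0-\tau,\infty)$ and $\ln z(t_0)\ge-3h\tau$, then
\[
|\bx(t)-E_2|^2\le C\tau e^{-\gamma(t-t_0)/\tau}\qquad\text{for }t\ge t_0,
\]
where $C$ and $\gamma$ may also depend on $\delta'$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{core}, the function $W+(pz_2/h)\ln Z$ is $O(\ln\tau)$ on
$\Omega'$. Moreover, $\frac{\dd}{\dd t}\ln Z=cf-h$. Integrating \eqref{W} over
$\Omega'$ and using \eqref{parts}, we get
\[
\gamma\int_{\Omega'}|\bx-E_2|^2\dd t\le C\tau\ln\tau+\frac{pz_2}h\int_{\Omega'}(cf-h)\dd t .
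\]
Replacing $\Omega'$ by $\Omega$ changes each integral by $O(\tau\ln\tau)$.

(ii) The lower bound on $y$ gives $g(F)\le C|\bx-E_2|^2$ on
$[t_0-\tau,\infty)$. For a small constant $\nu_2>0$, the functional
\[
V(t)=W(t)+\int_{t-\tau}^t\Bigl(m+\nu_2\,\frac{s-t+\tau}\tau\Bigr)g(F(s))\dd s
\]
then satisfies, by \eqref{W},
\[
\dot V\le-\gamma|\bx-E_2|^2-\frac{\nu_2}\tau\int_{t-\tau}^tg(F(s))\dd s,
\qquad t\ge t_0 .
\]
Hence $V\le V(t_0)\le C\tau$, and so $g(Z)\le C\tau$. Considering $Z\le1/2$ and
$Z>1/2$ separately, we deduce that $g(Z)\le C\tau(Z-1)^2$. Thus
$W\le C\tau|\bx-E_2|^2$, and consequently $\dot V\le-\gamma V/\tau$. Since
$|\bx-E_2|^2\le CV$, the result follows.
\end{proof}

% ----------------------

\section{Settling time and transient behavior}
\label{sec:main}

\subsection{Lower and upper bounds for the settling time}

\begin{theorem}
\label{thm:time}
Assume that $\rho>1$ and fix $M\ge\max\{x_0,1/x_0\}$. There are
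$C,\gamma,\tau_0>0$ such that the following holds for $\tau\ge\tau_0$ and
$0<\varepsilon\le\frac12\min\{1,y_2,z_2\}$.
\begin{itemize}
\item[(i)] Every primary infection $\varphi\in\CM$ satisfies
$T_\varepsilon(\varphi)\ge K\tau^2+\gamma\tau\ln\tau$.
\item[(ii)] Every $\varphi\in\CM$ satisfies
$T_\varepsilon(\varphi)\le K\tau^2+C\tau\ln(\tau/\varepsilon)$.
\item[(iii)] If $\varphi\in\CM$ and $\varphi_1,\varphi_2\ge1/M$ on all of
$[-\tau,0]$, then $T_\varepsilon(\varphi)\le C\tau\ln(\tau/\varepsilon)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $n=\lfloor(\tau+\frac\omega2\ln\tau)/v\rfloor$. The gap between $J_n$
and $J_{n+1}$ has length
\[
\tau+v_--nv+\omega\ln(n+1)\ge\tfrac\omega2\ln\tau-C .
\]
Its midpoint $t$ satisfies $t\ge n\tau\ge P+\gamma\tau\ln\tau$, and
Lemma~\ref{lem:upper} gives $y(t)\le C\tau^{-\kappa\omega/4}<y_2/2$. This proves
(i) for $\rho\ge2$, where $K\tau^2=P$.

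For every $\rho>1$, Lemma~\ref{lem:upper} shows that each of the $O(\tau)$
components of $[0,H]\setminus J$ contributes $O(1)$ to the integral of $f$.
Applying Lemma~\ref{lem:E1}(i) to $J\cap[0,t]$, and then \eqref{measure}, we
obtain for $0\le t\le H$
\begin{equation}
\label{zupper}
\begin{split}
\ln z(t)&\le h\bigl(\rho\,|J\cap[0,t]|-t\bigr)+C\tau\\
&\le hP\,\Gamma(t/P)-h\rho\,|(S\setminus J)\cap[0,t]|+C\tau .
\end{split}
\end{equation}
Each $S_n$ with $\tau/(4v)\le n\le\tau/(2v)$ lies in $[0,P]$ and meets no other
pulse. Hence $|(S\setminus J)\cap[0,P]|\ge\gamma_1\tau\ln\tau$ for some constant
$\gamma_1>0$. Now let $\rho<2$, so that $K\tau^2=\theta_cP>P$. At
$t=K\tau^2+\gamma_1\tau\ln\tau$, inequality \eqref{zupper} gives
\[
\ln z(t)\le h(\rho-1)\gamma_1\tau\ln\tau-h\rho\gamma_1\tau\ln\tau+C\tau
=-h\gamma_1\tau\ln\tau+C\tau .
\]
Thus $z(t)<z_2/2$, which proves (i) for $\rho<2$.

(ii) By Lemma~\ref{lem:lower}, $y\ge\tau^{-C}$ on $[P+C\tau,H]$.
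Lemma~\ref{lem:persist} then provides a constant $C_1$ such that $y\ge\delta$ on
$[t_1-\tau,\infty)$, where $t_1=K\tau^2+C_1\tau\ln\tau$. Let
$t_2=t_1+C_2\tau\ln\tau$, with $C_2$ to be chosen. For large $\tau$ we have
$t_2\le\frac34H$.

Suppose that $z<1/\tau$ on $[t_1,t_2]$, and apply Lemma~\ref{lem:CTL} with
$t=t_2$. Then $t'<t_1$. Since $\Gamma$ is convex and
$\Gamma(t_1/P)\ge0=\Gamma(0)$, we have $\Gamma(t'/P)\le\Gamma(t_1/P)$. As
$t_1\ge P$, it follows that
\[
\ln z(t_2)\ge\bigl(h(\rho-1)C_2-C\bigr)\tau\ln\tau,
\]
with $C$ independent of $C_2$. For large $C_2$ this contradicts
$z(t_2)<1/\tau$. So $z(t_0)\ge1/\tau$ for some $t_0\in[t_1,t_2]$, and
Lemma~\ref{lem:E2}(ii) gives
\begin{equation}
\label{tail}
|\bx(t)-E_2|^2\le C\tau e^{-\gamma(t-t_2)/\tau},\qquad t\ge t_2 .
\end{equation}
This proves (ii).

(iii) On $[0,\tau]$ we have $\dot y\ge\beta/M^2-Cy$, so $y\ge\gamma$ and
$f\ge\gamma$ there. The same argument then gives $y\ge\gamma$ on
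$[\tau,2\tau]$. By Lemma~\ref{lem:persist}, $y\ge\min\{\delta,\gamma\}$ on
$[\tau,\infty)$. Also, $\ln z(2\tau)\ge-2h\tau-\ln M\ge-3h\tau$. We conclude by
Lemma~\ref{lem:E2}(ii) with $t_0=2\tau$.
\end{proof}

\begin{remark}
Part (iii) applies to positive constant initial functions, such as those used in
the simulations of \cite{RST}. These initial functions therefore do not exhibit
the quadratic time scale.
\end{remark}

\begin{remark}
The proof of Lemma~\ref{lem:upper} uses only $R_0>1$, $x\le x_0$ and
$\dot y\le\beta f_\tau-ay$. It remains valid for the control system of
\cite{RST}, where both infection terms are multiplied by
$1-u(t-\xi)\in[0,1]$. Hence, under any treatment $u$ and any pharmacological
delay $\xi$, a primary infection still has $y\le C\tau^{-\gamma}$ at some time
later than $P+\gamma\tau\ln\tau$. For the same reason, when $\rho\le1<R_0$, a
primary infection cannot settle at $E_1$ before that time.
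\end{remark}

\subsection{The transient of a primary infection}

For each $n\ge1$ with $\ell_n>0$, let
\[
I_n=\Bigl[n(\tau+v_-),\ n(\tau+v_-)+\frac{\ell_n}{\rho-1}\Bigr].
\]
The length of $I_n$ is the time that the CTLs need near $E_1$ to regain what
they lose in the preceding gap. We divide $[0,\infty)$ into the sets
\[
\Omega_0=[0,\infty)\setminus S,\qquad
\Omega_1=S\cap\Bigl([0,\theta_cP]\cup\bigcup_nI_n\Bigr),\qquad
\Omega_2=S\setminus\Omega_1,
\]
and define the square wave $U(t)=E_i$ for $t\in\Omega_i$.

\begin{theorem}
\label{thm:shape}
Assume that $\rho>1$ and fix $M\ge\max\{x_0,1/x_0\}$. There are $C,\tau_0>0$ such
that, for $\tau\ge\tau_0$, every primary infection $\varphi\in\CM$ satisfies
\begin{itemize}
\item[(i)] $\bigl|\ln z(t)-hP\min\{\Gamma(t/P),0\}\bigr|\le C\tau\ln\tau$ for all
$t\ge0$;
\item[(ii)] $\displaystyle\int_0^\infty|\bx(t)-U(t)|^2\dd t\le C\tau\ln\tau$.
\end{itemize}
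\end{theorem}

\begin{proof}
(i) For $t\ge H$ the estimate follows from \eqref{tail}. Let $t\le H$. The upper
bound on $\ln z$ follows from \eqref{zupper} and $z\le C$. The lower bound is
trivial if $z(t)\ge1/\tau$. Otherwise it follows from Lemma~\ref{lem:CTL},
because $\Gamma(t'/P)\le\max\{0,\Gamma(t/P)\}$ by convexity.

(ii) The sets $\Omega_0$ and $\Omega_1$ lie in $[0,H]$. Since
$\ell_{n+1}-\ell_n=O(1)$, these two sets and $\Omega_2\cap[0,H]$ are regular. We
treat them in turn.

By Lemma~\ref{lem:upper}, the integral of $y$ over each gap of $S$ is $O(1)$.
Integrating \eqref{relax0}, we see that the same is true of the nonnegative
functions $x_0-x$ and $z$. All three functions are bounded, so
$\int_{\Omega_0}|\bx-E_0|^2\dd t=O(\tau)$.

Next we show that $\int_{\Omega_1}z\dd t=O(\tau)$. On $[0,\theta_cP]$,
inequality \eqref{zupper} and the convexity of $\Gamma$ give
\[
\ln z(t)\le C\tau-\gamma\min\{t,\ \theta_cP-t\}.
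\]
Together with $z\le C$, this shows that $[0,\theta_cP]$ contributes $O(\tau)$.
The integral of $f$ over the gap before $I_n$ is $O(1)$, so
$\ln z\le C-h\ell_n$ at the left endpoint of $I_n$. By Lemma~\ref{lem:E1}(iii),
\[
\ln z(t)\le C-h\ell_n+h(\rho-1)\bigl(t-n(\tau+v_-)\bigr),\qquad t\in I_n .
\]
Thus each of the $O(\tau)$ intervals $I_n$ contributes $O(1)$, as required.
Lemma~\ref{lem:E1}(ii) now gives
\begin{equation}
\label{on1}
\int_{\Omega_1}|\bx-E_1|^2\dd t=O(\tau\ln\tau),\qquad
\int_{\Omega_1}(cf-h)\dd t=h(\rho-1)|\Omega_1|+O(\tau\ln\tau).
\end{equation}

To treat $\Omega_2$, we first check that
\begin{equation}
\label{match}
(\rho-1)|\Omega_1|-|\Omega_0|=O(\tau).
\end{equation}
For the parts of these sets in $[0,\theta_cP]$, this is \eqref{measure} at
$t=\theta_cP$. If $I_n$ meets $[\theta_cP,\infty)$, then
$nv\ge\theta_c\tau-C$, and hence $\ell_n\le\max\{1-\theta_c,0\}\tau+C$. Since
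$\rho\theta_c>1$, we get $\ell_n/(\rho-1)\le nv$, that is, $I_n\subset S_n$.
So after time $\theta_cP$ each gap of length $\ell_n$ is followed by one
component of $\Omega_1$, of length $\ell_n/(\rho-1)$. Cutting at $\theta_cP$
causes an error $O(\tau)$, and \eqref{match} follows.

Since $\int_0^H(cf-h)\dd t=\ln(z(H)/z(0))\le C$, relations \eqref{on1} and
\eqref{match} imply
\[
\int_{\Omega_2\cap[0,H]}(cf-h)\dd t
\le h|\Omega_0|-h(\rho-1)|\Omega_1|+C\tau\ln\tau\le C\tau\ln\tau .
\]
By Lemma~\ref{lem:E2}(i), the integral of $|\bx-E_2|^2$ over
$\Omega_2\cap[0,H]$ is $O(\tau\ln\tau)$. By \eqref{tail}, its integral over
$[H,\infty)$ is $O(1)$.
\end{proof}

\begin{remark}
\label{rem:cycle}
The minimum of $\Gamma$ is $\Gamma(1/\rho)=-1/(2\rho)$. Hence, for a primary
infection,
\[
\min_{t\ge0}\ln z(t)=-\frac{h\tau^2}{2\rho v}+O(\tau\ln\tau).
\]
The shape of $U$ changes at $\rho=2$. If $\rho<2$, the pulses merge at time
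$P+O(\tau)$, and $U$ then stays at the unstable equilibrium $E_1$ until the CTLs
recover at time $\theta_cP$. If $\rho>2$, the CTLs recover first. For
$2/\rho<\theta<1$, the wave near time $\theta P$ then runs through $E_0$, $E_1$
and $E_2$ once per delay interval. The fractions of time that it spends at them
tend to
\[
1-\theta,\qquad\frac{1-\theta}{\rho-1},\qquad\frac{\rho\theta-1}{\rho-1}.
\]
There are $(1-2/\rho)\tau/v+O(1)$ such cycles.
\end{remark}

% ----------------------

\section{Numerical values}
\label{sec:num}

Take the values $\lambda=1$, $d=0.1$, $a=0.2$, $p=1$ and $c=h=0.1$ of
\cite[Table~1]{RST}, with time in days. Table~\ref{tab} lists the constants for
$\beta=0.5$, the value simulated there, and for $\beta=0.25$, which is the same
infection under the constant treatment $u=1/2$. In the first case the settling
time is determined by the recovery of the CTLs. In the second it is determined by
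the merging of the pulses, and the cycles of Remark~\ref{rem:cycle} occur.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccccc}\hline
$\beta$&$R_0$&$\rho$&$v_-$&$v_+$&$\theta_c$&$K$\\ \hline
$0.5$&$25$&$1.92$&$0.075$&$30.06$&$1.043$&$0.0348$\\
$0.25$&$12.5$&$3.68$&$0.152$&$25.84$&$0.543$&$0.0389$\\ \hline
\end{tabular}
\caption{Constants of Theorems~\ref{thm:time} and \ref{thm:shape}, rounded.}
\label{tab}
\end{table}

Our results are asymptotic. The pulses stay separate for many generations only
if $\tau$ is much larger than $v$, which here is $26$ to $30$ days. We therefore
make no quantitative claim for the value $\tau=10$ used in \cite{RST}.

% ----------------------

\section{Conclusion}
\label{sec:conc}

For $\rho>1$, a fixed small tolerance and large $\tau$, the worst settling time
of \eqref{model} over $\CM$ is $K\tau^2+\Theta(\tau\ln\tau)$, and every primary
infection takes a time of this form. Such an infection also stays close, in
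mean square, to an explicit square wave. Both results use the fact that $R_0$ does
not depend on $\tau$ in \eqref{model}. They do not cover models in which cells
die at a fixed rate during incubation.

Three questions remain: (i) whether the $\tau\ln\tau$ term for a primary
infection has a limiting coefficient, given by Bramson's correction \cite{Bra} at
the two edges of a pulse; (ii) how to obtain explicit bounds that are useful for
moderate delays; (iii) whether the same picture holds for the model with free
virus of \cite{AHT}.

% ----------------------

\begin{thebibliography}{99}

\bibitem{AHT}
K. Allali, S. Harroudi, D. F. M. Torres,
Analysis and optimal control of an intracellular delayed HIV model with CTL
immune response, \emph{Math. Comput. Sci.} 12 (2018), 111--127.

\bibitem{AGLM}
F. T. Arecchi, G. Giacomelli, A. Lapucci, R. Meucci,
Two-dimensional representation of a delayed dynamical system,
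\emph{Phys. Rev. A} 45 (1992), R4225--R4228.

\bibitem{Bra}
M. Bramson, Maximal displacement of branching Brownian motion,
\emph{Comm. Pure Appl. Math.} 31 (1978), 531--581.

\bibitem{CRS}
R. V. Culshaw, S. Ruan, R. J. Spiteri,
Optimal HIV treatment by maximising immune response,
\emph{J. Math. Biol.} 48 (2004), 545--562.

\bibitem{GMZY}
G. Giacomelli, F. Marino, M. A. Zaks, S. Yanchuk,
Coarsening in a bistable system with long-delayed feedback,
\emph{EPL} 99 (2012), 58005.

\bibitem{GP}
G. Giacomelli, A. Politi,
Relationship between delayed and spatially extended dynamical systems,
\emph{Phys. Rev. Lett.} 76 (1996), 2686--2689.

\bibitem{GMP}
C. Grotta-Ragazzo, C. P. Malta, K. Pakdaman,
Metastable periodic patterns in singularly perturbed delayed equations,
\emph{J. Dynam. Differential Equations} 22 (2010), 203--252.

\bibitem{HNRR}
F. Hamel, J. Nolen, J.-M. Roquejoffre, L. Ryzhik,
A short proof of the logarithmic Bramson correction in Fisher--KPP equations,
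\emph{Netw. Heterog. Media} 8 (2013), 275--289.

\bibitem{HR}
F. Hamel, L. Ryzhik,
On the nonlocal Fisher--KPP equation: steady states, spreading speed and global
bounds, \emph{Nonlinearity} 27 (2014), 2735--2753.

\bibitem{Kor}
A. Korobeinikov, Global properties of basic virus dynamics models,
\emph{Bull. Math. Biol.} 66 (2004), 879--883.

\bibitem{McC}
C. C. McCluskey,
Complete global stability for an SIR epidemic model with delay---distributed or
discrete, \emph{Nonlinear Anal. Real World Appl.} 11 (2010), 55--59.

\bibitem{RST}
D. Rocha, C. J. Silva, D. F. M. Torres,
Stability and optimal control of a delayed HIV model,
\emph{Math. Methods Appl. Sci.} 41 (2018), 2251--2260. arXiv:1609.07654.

\bibitem{RSTM}
F. Rodrigues, C. J. Silva, D. F. M. Torres, H. Maurer,
Optimal control of a delayed HIV model,
\emph{Discrete Contin. Dyn. Syst. Ser. B} 23 (2018), 443--458.

\bibitem{SWW}
H. Shu, L. Wang, J. Watmough,
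Global stability of a nonlinear viral infection model with infinitely
distributed intracellular delays and CTL immune responses,
\emph{SIAM J. Appl. Math.} 73 (2013), 1280--1302.

\bibitem{vS}
W. van Saarloos, Front propagation into unstable states,
\emph{Phys. Rep.} 386 (2003), 29--222.

\bibitem{VT}
S. Vaz, D. F. M. Torres,
Discrete-time system of an intracellular delayed HIV model with CTL immune
response, in \emph{Dynamic Control and Optimization}, Springer, 2022.
arXiv:2205.02199.

\bibitem{YG}
S. Yanchuk, G. Giacomelli,
Spatio-temporal phenomena in complex systems with time delays,
\emph{J. Phys. A} 50 (2017), 103001.

\end{thebibliography}

\end{document}
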